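# Expressive Power of 4QL on Unordered Databases: Least Fixpoint Logic in Two Layers

Claude

*Autonomous unpublished manuscript*

ABSTRACT. *The paper determines the expressive power of 4QL, the four-valued rule language of Małuszyński and Szałas. The language is known to contain stratified* DATALOG *and thus to capture* PTIME *on ordered databases. We give an exact characterization which needs no order. The original definition turns out to admit several well-supported models, so we interpret each layer by the least one, which we show to exist and to be computable in polynomial time. For finite databases we:*

- *prove that 4QL expresses exactly the queries of least fixpoint logic (LFP), and so is strictly stronger than stratified* DATALOG
- *compile every program into two layers above the database, each with a unique well-supported model, with quadratic size and at most doubled arity, and show that one layer does not suffice*
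- *characterize programs without truth-value tests on consistent databases; they express every LFP query if 'inconsistent' is read as the negative answer.*

## 1. Introduction and Preliminaries

This paper continues the study of the query language 4QL begun by Małuszyński and Szałas [MS10, MS11]. Rules of 4QL may contain negation in heads and bodies. Literals take the values 'true', 'false', 'inconsistent' and 'unknown', written $\mathfrak t,\mathfrak f,\mathfrak i,\mathfrak u$. A program is divided into layers, and a rule may test the truth values computed in lower layers.

The expressiveness theorem of [MS10] (Theorem 39) says that 4QL captures PTIME on ordered structures. Its proof embeds stratified DATALOG, using new layers for each stratum and never deriving an inconsistency. Without an order, this places 4QL only somewhere between stratified DATALOG and PTIME.

We show that the propagation of inconsistency within one layer simulates unrestricted recursion through default negation. For finite databases this gives the following results:

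- 4QL and LFP express the same queries (Theorem 21)
- any number of layers can be reduced in polynomial time to two, not counting the database, and two is optimal (Theorem 24, Proposition 25)
- on consistent databases, the queries computable without tests are exactly those with an LFP-definable inconsistent part, outside which they are given by DATALOG (Theorem 26).

The theorem on ordered structures is a special case of the first result.

The semantics needs a repair first. As stated in [MS10], the uniqueness of well-supported models (Theorem 15 there) and the correctness of the algorithm (Theorem 28 there) both have counterexamples. We keep the definition of well-supportedness and prove that there is always a *least* well-supported model. The programs constructed in Theorems 21, 24 and 26 have only one such model in each layer. Our lower bounds on expressive power therefore do not depend on this choice.

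Section 2 reviews earlier work and Section 3 recalls the semantics. Section 4 constructs the least well-supported model, and Section 5 introduces layers. Section 6 gives translations between 4QL and the well-founded semantics. The main results are proved in Section 7, and Section 8 contains conclusions.

## 2. Related Work

The strongest expressiveness result for 4QL known to us is the capture of PTIME on ordered domains. It is proved in [MS10] and restated, together with an embedding of stratified answer set programs, in [Sza19, Theorems 2 and 3].

The paper [Sza19] also notes that disjunction in 4QL behaves nonmonotonically. It gives a loop-based definition of well-supportedness which includes leastness, and an algorithm which repeatedly generates, retracts and corrects conclusions. The iteration in Section 4 follows the same idea. We prove its correctness directly from the definition in [MS10], and do not use the loop-based one.

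Van Gelder [VG93] described the well-founded semantics by an alternating fixpoint and showed that it has the power of LFP. Flum, Kubierschky and Ludäscher [FKL97] proved that total programs suffice on finite structures. Lemmas 20 and 23 are variants of their theorem, which we prove because we need a particular syntactic form and explicit bounds. The tool is stage comparison, due to Moschovakis [Mos74], together with Immerman's use of the last stage [Imm86]. That stratified DATALOG is weaker than LFP is shown in [Kol91].

Our translation into 4QL uses two copies of each predicate, as does the doubled program of [KSS95]. The new point is that 4QL can perform the alternation between these copies with neither default negation nor tests. Translations between the well-founded semantics and another formalism with conflicting rules, defeasible logic, are given in [Mai11].

## 3. Syntax and Semantics of 4QL

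### 3.1. *Rules and Truth Values*

We identify $\neg\neg\ell$ with $\ell$. A ground rule has the form
$$\ell :\!-\ \beta_1\vee\ldots\vee\beta_m,$$
where each *component* $\beta_j$ is a conjunction of literals, treated as a set. A set of rules $S$ is finite and has at most one rule for each head. By $B(\ell)$ we denote the set of components of the rule for $\ell$. It is empty if there is no such rule, and it is $\{\emptyset\}$ if $\ell$ is a fact.

An *interpretation* $M$ is a set of ground literals. The value of $\ell$ is $\mathfrak t$, $\mathfrak f$, $\mathfrak i$ or $\mathfrak u$ according as $M$ contains only $\ell$, only $\neg\ell$, both or neither. We put
$$M^{\mathfrak t}=\{\ell\in M\mid\neg\ell\notin M\},$$
and call $M$ *consistent* if $M=M^{\mathfrak t}$.

Conjunction and disjunction are minimum and maximum in the order $\mathfrak f<\mathfrak u<\mathfrak i<\mathfrak t$. Thus the body of $\ell$ is $\mathfrak t$ iff some component is contained in $M^{\mathfrak t}$. It is $\mathfrak i$ iff some component is contained in $M$ and none is contained in $M^{\mathfrak t}$.

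### 3.2. *Well-supported Models*

The following restates Definitions 6, 8 and 9 of [MS10]. We write $\beta\prec\ell$ if every member of $\beta$ precedes $\ell$.

DEFINITION 1. — *An interpretation $M$ is a* model *of $S$ if, for every literal $\ell$:*

- (M1) *if some $\beta\in B(\ell)$ is contained in $M$ then $\ell\in M$*
- (M2) *if the body of $\ell$ is $\mathfrak i$ then $\neg\ell\in M$.*

*A model is* well-supported *if it has a strict partial order $\prec$ such that every $\ell\in M$ satisfies at least one of:*

- (W1) *there is $\beta\in B(\ell)$ with $\beta\subseteq M^{\mathfrak t}$ and $\beta\prec\ell$*
- (W2) *for some $h\in\{\ell,\neg\ell\}$ the body of $h$ is $\mathfrak i$, and there is $\beta\in B(h)$ with $\beta\subseteq M$ and $\beta\prec h$.*

Condition (W2) forces $\ell$ to be inconsistent, so every member of $M^{\mathfrak t}$ satisfies (W1).

LEMMA 2. — *Let $V$ be a set of atoms such that every rule of $S$ with head over $V$ has its body over $V$.*

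(a) *The restriction to $V$ of a well-supported model of $S$ is a well-supported model of these rules.*

(b) *If these rules are facts, forming a set $\mathcal D$, then the restriction is $\mathcal D$. Suppose also that no atom inconsistent in $\mathcal D$ occurs in a body. Obtain $S/\mathcal D$ by removing these facts, deleting the components which contain a literal over $V$ outside $\mathcal D$, and erasing the remaining literals over $V$. Then $M\mapsto M-\mathcal D$ is a bijection between the well-supported models of $S$ and those of $S/\mathcal D$.*

PROOF — Part (a) holds since the conditions on $\ell$ mention only the rules for $\ell$ and $\neg\ell$.

In (b), a literal over $V$ cannot satisfy (W2), and it satisfies (W1) only if it is a fact. With (M1), this shows that the restriction is $\mathcal D$. A deleted component is not contained in $M$, so it affects none of the four conditions. An erased literal is true, so erasing it does not change the value of its component. For the inverse map, put $\mathcal D$ at the bottom of the order. ■

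Let $Cl(S)$ be the least set of literals satisfying (M1). It is the least model of $S$ read as a DATALOG program whose atoms are literals.

LEMMA 3. — *Every well-supported model $M$ of $S$ satisfies $M^{\mathfrak t}\subseteq Cl(S)\subseteq M$. If no negative literal occurs in $S$ then $M=Cl(S)$.*

PROOF — The first inclusion follows from (W1) by induction on $\prec$, and the second from (M1).

Let $S$ contain no negative literal, and suppose that $p$ is a $\prec$-minimal inconsistent positive literal. As $\neg p$ has no rule, it satisfies (W2) with $h=p$. The component given by (W2) contains an inconsistent positive literal preceding $p$, a contradiction. Hence $M=M^{\mathfrak t}$. ■

## 4. Computing the Least Well-supported Model

We begin with the two counterexamples.

EXAMPLE 4. — The rule $p:\!-\ \neg p$ has the well-supported model $\emptyset$. The model $\{p,\neg p\}$ is well-supported too: with $\neg p\prec p$, both literals satisfy (W2) for $h=p$. Thus Theorem 15 of [MS10] fails. The gap is in the last step of Lemma 14 there, when the head of the rule is $\neg\ell$. □

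EXAMPLE 5. — Consider the facts $a$, $\neg a$, $b$ and the rules
$$q:\!-\ a.\qquad \neg b:\!-\ \neg q.\qquad p:\!-\ b\vee p.$$
Phase 1 of the algorithm of [MS10] returns $\{a,\neg a\}$ and Phase 2 returns $\{b,p\}$. Phase 3 makes $q$ and $b$ inconsistent. It leaves $p$ true, because the component $p$ is still true. The output is not well-supported, since (W1) would require $p\prec p$. □

The remedy is to recompute the true literals whenever new inconsistencies appear.

DEFINITION 6. — *Let $J,K$ be sets of literals. By $Tr(J)$ we denote the least set $X$ such that $\beta\in B(\ell)$, $\beta\subseteq X$ and $\neg\ell\notin J$ imply $\ell\in X$. By $Der(K)$ we denote the least set $X$ such that:*

- (D1) *$\beta\in B(\ell)$ and $\beta\subseteq X$ imply $\ell\in X$*
- (D2) *$\ell\in X-K$ implies $\neg\ell\in X$.*

*Both operators reverse inclusion, so $Der\circ Tr$ is monotonic. Its least fixpoint is denoted by $M_S$.*

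LEMMA 7. — *Every well-supported model $M$ of $S$ contains $M_S$.*

PROOF — By (W1) and induction on $\prec$, we have $M^{\mathfrak t}\subseteq Tr(M)$. So if $\ell\in M-Tr(M)$ then $\neg\ell\in M$. Together with (M1), this shows that $M$ satisfies (D1) and (D2) for $K=Tr(M)$. Hence $Der(Tr(M))\subseteq M$, which implies $M_S\subseteq M$. ■

LEMMA 8. — *$M_S$ is a well-supported model of $S$.*

PROOF — Write $M=M_S$ and $K=Tr(M)$, so that $M=Der(K)$. By (D1), $K\subseteq M$. No member of $K$ has its negation in $M$, so $K\subseteq M^{\mathfrak t}$. By (D2), $M^{\mathfrak t}\subseteq K$. Thus $K=M^{\mathfrak t}$.

Condition (M1) is (D1). If the body of $\ell$ is $\mathfrak i$ then $\ell\in M$. Moreover $\ell\notin K$, since every member of $K$ has a component contained in $K$. Now (D2) gives (M2).

To define $\prec$, let $J_0=\emptyset$ and $J_{k+1}=Der(Tr(J_k))$. These sets increase to $M$, so $K\subseteq Tr(J_k)$ for all $k$. Generate $J_1,J_2,\ldots$ in turn, one literal at a time, and order $M$ by first appearance. Then move the members of $K$ to the front, in an order in which they are generated in $Tr(M)$.

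Members of $K$ satisfy (W1). So does every other literal whose body is $\mathfrak t$. For a remaining $\ell\in M$ there are two cases.

*The case when $\ell$ first appears by* (D1). The component used is contained in $M$ and precedes $\ell$. The body of $\ell$ is not $\mathfrak t$, so it is $\mathfrak i$, and (W2) holds with $h=\ell$.

*The case when $\ell$ first appears by* (D2). Suppose that this happens in $J_{k+1}$, and let $h=\neg\ell$. Then $h\notin Tr(J_k)$, so $h\notin K$. Since $h$ appeared before $\ell$, its own first appearance was by (D1). This gives $\beta\in B(h)$ with $\beta\subseteq M$ and $\beta\prec h$.

As $\ell$ is new, $\neg h\notin J_k$. Therefore $h\notin Tr(J_k)$ implies that no component of $h$ is contained in $Tr(J_k)$, and hence none is contained in $K$. So the body of $h$ is $\mathfrak i$, and (W2) holds. ■

THEOREM 9. — *Every set of ground rules $S$ has a least well-supported model, namely $M_S$. If $S$ has $n$ atoms and length $|S|$, then $M_S$ is computable in time $O(n|S|)$.*

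PROOF — Apply Lemmas 7 and 8. The sequence $J_k$ increases at most $2n$ times. Each step computes two least models of Horn clauses, which takes linear time [DG84]. ■

## 5. Layered Architecture

DEFINITION 10. — *A* database *$\mathcal D$ is a set of ground literals over fixed input relation symbols and a finite nonempty domain $U$. The classical structure $\mathcal D^*$ has domain $U$ and, for each input symbol $R$, the relations*
$$R^+=\{\bar a\mid R(\bar a)\in\mathcal D\},\qquad R^-=\{\bar a\mid\neg R(\bar a)\in\mathcal D\}.$$
*A* query *$q$ assigns to each database a map from $U^m$ to $\{\mathfrak t,\mathfrak f,\mathfrak i,\mathfrak u\}$. Let $q^+$ be the set of tuples with value $\mathfrak t$ or $\mathfrak i$, and $q^-$ the set of those with value $\mathfrak f$ or $\mathfrak i$. The query is* LFP-definable *if two fixed LFP formulas define $q^+$ and $q^-$ in every $\mathcal D^*$.*

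Here LFP is first-order logic with least fixpoints of positive formulas (see [EF99]). We identify an ordinary finite structure with the database of its positive facts, and an ordinary query with one taking only the values $\mathfrak t$ and $\mathfrak f$.

The next definition describes the well-layered programs of [MS10], with the modules of each level merged.

DEFINITION 11. — *A* program *$\Pi$ is a sequence of finite sets of rules with variables, $\Pi_1,\ldots,\Pi_k$, called* layers. *Input symbols belong to layer 0, which has no rules. Every other symbol belongs to one layer, which contains all its rules. A component in $\Pi_j$ consists of literals of layers $\le j$ and* tests *"$\ell$ IN $T$", where $\ell$ belongs to a layer $<j$ and $T$ is a set of truth values.*

*Given $\mathcal D$, put $M_0=\mathcal D$ and $M_j=M_{S_j}$. Here $S_j$ consists of the facts $M_{j-1}$ and the ground rules of $\Pi_j$, with tests evaluated in $M_{j-1}$: a successful test is erased, and a component with a failed test is deleted. The query computed by $\Pi$ is given by the values in $M_k$ of a designated non-input symbol $ans$.*

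*The program is* pure *if it has one layer and no tests. It is* categorical on $\mathcal D$ *if each $S_j$ has exactly one well-supported model, and* categorical *if this holds for all $\mathcal D$.*

By Lemma 2, a layer does not change the values computed below it.

REMARK 12. — Programs contain no function symbols or constants; a constant can be supplied as a one-element input relation. All variables range over $U$. Those absent from the head are existentially quantified, so they give rise to disjunctions in ground rules. We do not require head variables to occur in the body. This can be enforced by guarding them with an input relation true of all elements. The *size* of a program is its number of symbol occurrences, with each head counted once per component. □

## 6. Relation to the Well-founded Semantics

A ground *normal program* $P$ is a finite set of clauses $a\leftarrow A,\ \mathrm{not}\ Z$, where $a$ is an atom and $A,Z$ are sets of atoms. We use the description of the well-founded semantics from [VG93].

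DEFINITION 13. — *Let $\Gamma_P(J)$ be the least model of the clauses $a\leftarrow A$ obtained from those clauses of $P$ for which $Z\cap J=\emptyset$. An* alternating pair *is a pair $(J,K)$ with $J=\Gamma_P(K)$ and $K=\Gamma_P(J)$. The* true *atoms of $P$ form the least fixpoint $W_P$ of $\Gamma_P^2$, and the* false *atoms are those outside $\Gamma_P(W_P)$. The program is* total *if $W_P=\Gamma_P(W_P)$.*

Since $\Gamma_P(W_P)$ is the greatest fixpoint of $\Gamma_P^2$, a total program has exactly one alternating pair. Conversely, $P$ is total if $J=K$ in every alternating pair.

A normal program with variables is evaluated over a finite structure. Its bodies may contain *input atoms*, that is, equalities and atoms over the relations of the structure. These are evaluated during grounding.

### 6.1. *From 4QL to Normal Programs*

For a set of rules $S$, let $\mathcal N(S)$ consist of the following clauses, for all literals $\ell$ over the atoms of $S$ and all $\beta\in B(\ell)$:
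$$d_\ell\leftarrow d_\beta,\qquad d_{\neg\ell}\leftarrow d_\ell,\ \mathrm{not}\ t_\ell,\qquad t_\ell\leftarrow t_\beta,\ \mathrm{not}\ d_{\neg\ell}.\tag{1}$$
Here and below, a set used as an index stands for the list of the corresponding atoms or literals.

THEOREM 14. — *$M_S=\{\ell\mid d_\ell\in W_{\mathcal N(S)}\}$.*

PROOF — Represent a set of atoms by the pair $(J,K)$ of the index sets of its $d$-atoms and its $t$-atoms. By (1), $\Gamma_{\mathcal N(S)}$ maps $(J,K)$ to $(Der(K),Tr(J))$. Its square therefore acts on the first coordinate as $Der\circ Tr$. ■

COROLLARY 15. — *For each layer $\Pi_j$ there is a normal program $N_j$ whose true atoms over $M_{j-1}^*$ give the relations $R^\pm$ of $M_j^*$, for all symbols $R$ of layer $j$. Its size is linear in that of $\Pi_j$, and its arities do not exceed those in $\Pi_j$.*

PROOF — Define each test by a predicate with at most four clauses over the relations $R^\pm$. Such a predicate has its correct extension in $\Gamma(J)$ for every $J$, so its positive occurrences behave as input atoms.

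Represent the facts about each lower symbol $R$ occurring in $\Pi_j$ by the rules $R(\bar x):\!-\ R^+(\bar x)$ and $\neg R(\bar x):\!-\ R^-(\bar x)$. The other facts are irrelevant by Lemma 2. Now write (1) with variables, copying input atoms and test predicates unchanged into the clauses, and apply Theorem 14 to the grounding. ■

### 6.2. *From Normal Programs to 4QL*

For a ground normal program $P$, let $\mathcal Q(P)$ consist of the facts $c$ and $\neg c$ and, for each atom $a$, the following rules:
$$\neg s_a.\qquad\quad s_a:\!-\ \bigvee(s_A,\neg o_Z).\qquad\quad o_a:\!-\ c\vee\bigvee(o_A,\neg s_Z).\tag{2}$$
Both disjunctions range over the clauses $a\leftarrow A,\ \mathrm{not}\ Z$ of $P$. If there are none, $s_a$ has no rule.

The atom $s_a$ starts as false and becomes inconsistent when $a$ is proved. The atom $o_a$ is true as long as $a$ may still be proved. Once this is no longer so, the component $c$ makes $o_a$ inconsistent, and $\neg o_a$ becomes available as a premise.

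For sets of atoms $J,K$, put
$$M(J,K)=\{c,\neg c\}\cup\{\neg s_a,o_a\mid a\text{ an atom}\}\cup\{s_a\mid a\in J\}\cup\{\neg o_a\mid a\notin K\}.$$

THEOREM 16. — *The well-supported models of $\mathcal Q(P)$ are exactly the sets $M(J,K)$, where $(J,K)$ is an alternating pair of $P$. The least of them is $M(W_P,\Gamma_P(W_P))$.*

PROOF — In $M(J,K)$, the components arising from a clause $a\leftarrow A,\ \mathrm{not}\ Z$ satisfy:
$$(o_A,\neg s_Z)\text{ is }\mathfrak t\iff A\subseteq K\text{ and }Z\cap J=\emptyset,\tag{3}$$
$$(s_A,\neg o_Z)\subseteq M(J,K)\iff A\subseteq J\text{ and }Z\cap K=\emptyset.\tag{4}$$

Let $M$ be a well-supported model. By (M1) it contains the facts and all $o_a$, so $M=M(J,K)$ for some $J,K$. We prove four inclusions.

- $K\subseteq\Gamma_P(J)$. For $a\in K$ the literal $o_a$ is true. Apply (W1), (3) and induction on $\prec$.
- $\Gamma_P(J)\subseteq K$. Suppose that a clause for $a$ has $A\subseteq K$ and $Z\cap J=\emptyset$. By (3), the body of $o_a$ is $\mathfrak t$. As $\neg o_a$ has no rule, it can satisfy neither (W1) nor (W2). So $a\in K$.
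- $\Gamma_P(K)\subseteq J$. This follows from (M1) and (4).
- $J\subseteq\Gamma_P(K)$. Let $a\in J$. Since $\neg s_a$ is a fact, $s_a$ satisfies (W1), or (W2) with $h=s_a$. In both cases some component of $s_a$ is contained in $M$ and precedes $s_a$. Apply (4) and induction on $\prec$.

Conversely, let $(J,K)$ be an alternating pair. By (3), the body of $o_a$ is $\mathfrak t$ for $a\in K$ and $\mathfrak i$ otherwise. Together with (4) and the presence of all $\neg s_a$, this shows that $M(J,K)$ is a model. Order it in four blocks:

1. the facts $c$, $\neg c$ and $\neg s_a$
2. the $o_a$ with $a\in K$, as generated in $\Gamma_P(J)$
3. the $o_a$ and $\neg o_a$ with $a\notin K$
4. the $s_a$ with $a\in J$, as generated in $\Gamma_P(K)$.

The first two blocks satisfy (W1). The third satisfies (W2) with the component $c$. Each $s_a$ of the fourth block has a component which is contained in the model and precedes it. All literals $s_b$ and $\neg o_b$ in the model are inconsistent. So either $s_a$ has an empty component and satisfies (W1), or its body is $\mathfrak i$ and it satisfies (W2).

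Finally, $M(J,\Gamma_P(J))$ increases with $J$, which gives the last claim. ■

By Theorems 14 and 16, computing least well-supported models and computing well-founded models of ground programs reduce to each other in linear time.

Now let $P$ have variables and input relations $R^\pm$. By adding equalities and copies of input relations, we arrange that all clauses for a predicate $p$ have the same head $p(\bar x)$, with distinct variables, and that no input atom is negated. This takes linear size and preserves totality and the true atoms of the original predicates.

Write (2) with predicates $s_p,o_p$, and copy the input atoms of each clause into both of its components. Replace equality by a symbol $eq$, defined by the fact $eq(x,x)$. The remaining input atoms are treated in one of two ways:

- in the pure program $\mathcal Q(P)$, the atoms $R^+(\bar u)$ and $R^-(\bar u)$ become $R(\bar u)$ and $\neg R(\bar u)$
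- in the one-layer program $\mathcal Q^\tau(P)$, they become $R(\bar u)$ IN $\{\mathfrak t,\mathfrak i\}$ and $R(\bar u)$ IN $\{\mathfrak f,\mathfrak i\}$.

COROLLARY 17. — *Let $P$ be total over $\mathcal D^*$. Then $\mathcal Q^\tau(P)$ is categorical on $\mathcal D$. The values of $(s_p(\bar a),o_p(\bar a))$ are $(\mathfrak i,\mathfrak t)$ if $p(\bar a)$ is true, and $(\mathfrak f,\mathfrak i)$ otherwise. If $\mathcal D$ is consistent, the same holds for $\mathcal Q(P)$.*

PROOF — Apply Lemma 2(b) to the facts of $\mathcal D$ and of $eq$. What remains is the translation (2) of the grounding of $P$, so Theorem 16 applies. ■

EXAMPLE 18. — The clause $win(x)\leftarrow move(x,y),\ \mathrm{not}\ win(y)$ is translated into the facts $c$, $\neg c$, $\neg s(x)$ and the rules
$$s(x):\!-\ move(x,y),\neg o(y).\qquad o(x):\!-\ c\vee(move(x,y),\neg s(y)).$$
Consider the least well-supported model over a game graph. A position $a$ is won iff $s(a)$ is inconsistent, and lost iff $o(a)$ is inconsistent. □

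## 7. Expressiveness Issues

### 7.1. *Comparing Stages*

To obtain categorical programs, we describe a least fixpoint by positive equations which have only one solution.

Let $\Phi$ be a monotonic operator on the subsets of a finite set $H$. The unknowns are a set $F\subseteq H$ and two binary relations $\sqsubseteq$ and $\sqsubset$ on $H$. We abbreviate
$$Y_1(z)=\{x\mid x\sqsubset z\},\quad Y_2(z)=\{x\mid x\sqsubseteq z\},\quad Y_3(z)=\{x\mid z\not\sqsubseteq x\}.$$
The equations are:
$$x\in F\iff\Phi(\emptyset)\ne\emptyset\ \wedge\ \forall z\,\big[x\in\Phi(Y_1(z))\vee\exists w\,(z\sqsubset w\wedge w\in\Phi(Y_2(z)))\big],\tag{5}$$
$$x\sqsubseteq y\iff x\in F\ \wedge\ x\in\Phi(Y_1(y)),\tag{6}$$
$$x\sqsubset y\iff x\in F\ \wedge\ y\notin\Phi(Y_3(x)).\tag{7}$$

LEMMA 19. — *The system (5)–(7) has exactly one solution. In it, $F$ is the least fixpoint of $\Phi$.*

PROOF — The right-hand sides are monotonic in the unknowns, so a solution exists. Fix any solution. Let $X_0=\emptyset$ and $X_{k+1}=\Phi(X_k)$. Let $|x|$ be the least $k$ with $x\in X_k$, or $\infty$ if there is none.

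*Step 1. If $|x|=k<\infty$, then $x\in F$, $x\sqsubseteq y$ whenever $|y|\ge k$, and $x\sqsubset y$ whenever $|y|>k$.*

We use induction on $k$. Clearly $\Phi(\emptyset)\neq\emptyset$. If $|z|\ge k$, the inductive assumption gives $X_{k-1}\subseteq Y_1(z)$, so $x\in\Phi(Y_1(z))$. If $|z|=j<k$, choose $w$ with $|w|=j+1$. The inductive assumption gives $z\sqsubset w$ and $X_j\subseteq Y_2(z)$, so $w\in\Phi(Y_2(z))$. Hence $x\in F$ by (5).

By (6), $x\sqsubseteq y$ for all $y$ with $|y|\ge k$. Consequently $Y_3(x)\subseteq X_{k-1}$ and $\Phi(Y_3(x))\subseteq X_k$. By (7), $x\sqsubset y$ whenever $|y|>k$.

*Step 2. If $|y|=k<\infty$, then $x\sqsubset y$ implies $|x|<k$, and $x\sqsubseteq y$ implies $|x|\le k$.*

Again we use induction on $k$. If $|x|\ge k$, the inductive assumption gives $X_{k-1}\subseteq Y_3(x)$. Then $y\in\Phi(Y_3(x))$, and $x\sqsubset y$ fails by (7). Thus $Y_1(y)\subseteq X_{k-1}$. By (6), $x\sqsubseteq y$ implies $x\in X_k$.

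*Step 3. If $x\in F$ then $|x|<\infty$.*

By (5), $X_1\ne\emptyset$. Choose $z$ of greatest finite rank $n$, so that $\Phi(X_n)=X_n$. By Step 2, both $\Phi(Y_1(z))$ and $\Phi(Y_2(z))$ are contained in $X_n$. Also by Step 2, $z\sqsubset w$ fails for all $w\in X_n$. So the second disjunct in (5) fails for this $z$, and the first gives $x\in X_n$.

By Steps 1 and 3, $F$ is the least fixpoint. By (6) and (7), both relations are false when $|x|=\infty$. Steps 1 and 2 determine them on all other pairs. ■

### 7.2. *Expressing Least Fixpoint Logic*

We use the following normal form ([Imm86]; see also [EF99, Chapter 8]). On finite structures, every LFP formula $\psi(\bar x)$ is equivalent to one of the form
$$\exists\bar y\,[\mathrm{lfp}_{X,\bar z}\,\varphi](\bar v).$$
Here $\varphi$ is first-order, positive in $X$ and has no free individual variables besides $\bar z$, and $\bar v$ consists of variables from $\bar x,\bar y$.

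LEMMA 20. — *For every LFP formula $\psi(\bar x)$ there is a normal program which is total over all finite structures and has a predicate $G$ true exactly on the tuples satisfying $\psi$. Each of its bodies is a single literal, its heads have distinct variables, and it negates no input atom.*

PROOF — Let $\Phi$ be the operator defined by $\varphi$ on tuples of elements. Then (5)–(7) are first-order equations. Add the equation $G(\bar x)\iff\exists\bar y\,F(\bar v)$. By Lemma 19 the system has exactly one solution, and in it $G$ is the relation defined by $\psi$.

Write the right-hand sides using only $\neg$, $\vee$ and $\exists$. Each occurrence of an unknown then lies under an even number of negations. For each occurrence of a subformula $\theta$, take a predicate $p_\theta$ whose arguments are its free variables. As in the transformation of Lloyd and Topor [LT84], use the following clauses, with arguments omitted:
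$$p_\theta\leftarrow\theta\ \ (\theta\text{ atomic}),\qquad p_{\neg\theta}\leftarrow\mathrm{not}\ p_\theta,\qquad p_{\exists u\theta}\leftarrow p_\theta,$$
$$p_{\theta\vee\eta}\leftarrow p_\theta,\qquad p_{\theta\vee\eta}\leftarrow p_\eta.$$
For each equation, with unknown $Y$ and right-hand side $\theta$, add $Y\leftarrow p_\theta$.

Let $(J,K)$ be an alternating pair. An atom is in $J$ iff it has a clause whose positive body is contained in $J$ and whose negative body is disjoint from $K$. The same holds with $J$ and $K$ exchanged.

Let $\theta^J$ be the relation defined by $\theta$ when the unknowns are interpreted as in $J$, and similarly for $K$. Induction on $\theta$ shows that the extensions of $p_\theta$ in $J$ and in $K$ are, respectively:

- $\theta^J$ and $\theta^K$, if $\theta$ lies under an even number of negations
- $\theta^K$ and $\theta^J$, otherwise.

The atomic case uses the fact that unknowns occur only at even positions.

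Thus both $J$ and $K$ solve the system. They therefore agree on the unknowns, and then on all $p_\theta$. Hence the program is total and $G$ is as required. ■

We are ready for the main result.

THEOREM 21. — *For a query $q$ on arbitrary finite databases, the following are equivalent:*

1. *$q$ is computed by a 4QL program*
2. *$q$ is LFP-definable*
3. *$q$ is computed by a categorical two-layer program in which every component has at most one literal or test, and whose second layer consists of two nonrecursive rules.*

PROOF — (1)⇒(2). The true atoms of a normal program are LFP-definable [VG93]. Indeed, $\Gamma(J)$ is a simultaneous least fixpoint in which $J$ occurs only negatively, so $J$ occurs positively in $\Gamma^2(J)$. By Corollary 15, $M_j^*$ is LFP-definable in $M_{j-1}^*$. Substituting these definitions into one another defines $q^+$ and $q^-$ in $\mathcal D^*$.

(2)⇒(3). Apply Lemma 20 to the formulas for $q^+$ and $q^-$, using disjoint sets of predicates. The union $P$ of the two programs is total and has predicates $G^+,G^-$ defining $q^+,q^-$. Take $\mathcal Q^\tau(P)$ as the first layer, and as the second take
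$$ans(\bar x):\!-\ o_{G^+}(\bar x)\text{ IN }\{\mathfrak t\}.\qquad\neg ans(\bar x):\!-\ o_{G^-}(\bar x)\text{ IN }\{\mathfrak t\}.\tag{8}$$
By Corollary 17, the first layer has one well-supported model, and the two tests succeed exactly on $q^+$ and $q^-$. The set $S_2$ consists of facts, so it also has one well-supported model. In that model $ans$ has the values of $q$. The form of the components follows from that of the clauses in Lemma 20.

(3)⇒(1) is immediate. ■

COROLLARY 22. — *On finite structures, 4QL is strictly more expressive than stratified* DATALOG*. It captures* PTIME *on a class of finite structures iff LFP does.*

PROOF — Stratified DATALOG is properly contained in LFP on finite structures [Kol91]. Apply Theorem 21. ■

The additional power comes from inconsistency. If all $M_j$ are consistent, then $M_j=Cl(S_j)$ by Lemma 3, and the program behaves as a stratified one.

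### 7.3. *Collapsing the Layers*

Theorem 21 gives no bounds on the two-layer program. To obtain them, we apply Lemma 19 directly to each layer.

LEMMA 23. — *Let $P$ be a normal program of size $n$ with arities at most $r$. One can construct in polynomial time a normal program $P^{tot}$, of size $O(n^2)$ and with arities at most $2r$, which is total over all finite structures. For each non-input predicate $p$ of $P$, it has a predicate $F_p$ true on the same tuples as $p$.*

PROOF — We first describe the grounding. Let $H$ be the set of ground non-input atoms of $P$, and let $\Phi=\Gamma_P^2$. For each ground clause $a\leftarrow A,\ \mathrm{not}\ Z$, each $z\in H$ and each $e\in\{0,1,2,3\}$, take
$$g_e(a,z)\leftarrow g_e(A,z),\ \mathrm{not}\ y_e(Z,z),\qquad h_e(a,z)\leftarrow h_e(A,z),\ \mathrm{not}\ g_e(Z,z).\tag{9}$$
The predicate $y_0$ has no clauses. For $x,z,w\in H$, add
$$\begin{array}{ll}
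y_1(x,z)\leftarrow x\sqsubset z, & y_2(x,z)\leftarrow x\sqsubseteq z,\\
y_3(x,z)\leftarrow\mathrm{not}\ z\sqsubseteq x, & start\leftarrow h_0(w,z),\\
more(z)\leftarrow z\sqsubset w,\ h_2(w,z), & out(x)\leftarrow\mathrm{not}\ h_1(x,z),\ \mathrm{not}\ more(z),\\
F(x)\leftarrow start,\ \mathrm{not}\ out(x), & x\sqsubseteq z\leftarrow F(x),\ h_1(x,z),\\
z\sqsubset x\leftarrow F(z),\ \mathrm{not}\ h_3(x,z). &
\end{array}$$

Let $(J,K)$ be an alternating pair of this program, and denote extensions by superscripts. By (9),
$$g_e^K(\cdot,z)=\Gamma_P(y_e^J(\cdot,z)),\qquad h_e^J(\cdot,z)=\Gamma_P(g_e^K(\cdot,z))=\Phi(y_e^J(\cdot,z)),$$
and likewise with $J$ and $K$ exchanged.

Form the sets $Y_e(z)$ from $\sqsubseteq^J$ and $\sqsubset^J$. Then $y_1^J(\cdot,z)=Y_1(z)$, $y_2^J(\cdot,z)=Y_2(z)$ and $y_3^K(\cdot,z)=Y_3(z)$. Hence
$$h_0^J(\cdot,z)=\Phi(\emptyset),\quad h_1^J(\cdot,z)=\Phi(Y_1(z)),\quad h_2^J(\cdot,z)=\Phi(Y_2(z)),\quad h_3^K(\cdot,z)=\Phi(Y_3(z)).$$
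Moreover, $out(x)\notin K$ iff for every $z$ one of $h_1(x,z)$ and $more(z)$ is in $J$. The last three clauses now say that $(F^J,\sqsubseteq^J,\sqsubset^J)$ solves (5)–(7). By symmetry, so does $(F^K,\sqsubseteq^K,\sqsubset^K)$.

By Lemma 19 the two triples coincide, and $F^J=W_P$. It follows that $J$ and $K$ agree, in turn, on $y_e$, $g_e$, $h_e$, $start$, $more$ and $out$. So the program is total.

To write it with variables, split each unary symbol into one predicate for each non-input predicate $p$ of $P$. Split each binary symbol into one predicate for each pair $(p,p')$, whose arity is the sum of their arities. In (9), each clause of $P$ is copied eight times for each $p'$, with its input atoms unchanged and with fresh variables for the arguments of $z$. The sum of $1+\mathrm{arity}(p')$ over all $p'$ is at most $n$, so the total size is $O(n^2)$. ■

THEOREM 24. — *Let $\Pi$ be a 4QL program of size $n$, with any number of layers, all of whose relation symbols have arity at most $r$. One can construct in polynomial time a categorical two-layer program of size $O(n^2)$, with arities at most $2r$, which computes the same query on all finite databases.*

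PROOF — Let $P_j=N_j^{tot}$, where $N_j$ is given by Corollary 15. We take the non-input predicates of different $P_j$ to be distinct. Let $P$ be their union, in which each input relation $R^\pm$ of $P_j$ with $R$ in a layer $i\ge1$ is replaced by the corresponding $F$-predicate of $P_i$.

Let $(J,K)$ be an alternating pair of $P$ over $\mathcal D^*$. Suppose that $J$ and $K$ agree on the predicates of $P_1,\ldots,P_{j-1}$ and define $M_{j-1}^*$ there. Then their restrictions to the predicates of $P_j$ form an alternating pair of $P_j$ over $M_{j-1}^*$. By Lemma 23 and Corollary 15, these restrictions coincide and define the new relations of $M_j^*$.

By induction, $P$ is total and has predicates $G^\pm$ defining $ans^\pm$. The required program is $\mathcal Q^\tau(P)$ followed by (8), as in the proof of Theorem 21. The bounds follow from Corollary 15 and Lemma 23. The binary symbol $eq$ is needed only when $r\geq1$. ■

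PROPOSITION 25. — *Let $q$ be the Boolean query which is $\mathfrak t$ if $R(u)\in\mathcal D$ for all $u\in U$, and $\mathfrak f$ otherwise. No one-layer program computes $q$.*

PROOF — Suppose that one does. On the database $\{R(a)\}$ with domain $\{a\}$, the literal $ans$ is true, so $ans\in Cl(S_1)$ by Lemma 3. The same derivation is valid for the database $\{R(a),\neg R(b)\}$ with domain $\{a,b\}$, since its facts and the outcomes of its tests are unchanged. By Lemma 3, $ans$ is $\mathfrak t$ or $\mathfrak i$ there, a contradiction. ■

### 7.4. *Programs without Tests*

Call a relation DATALOG*-definable* if a fixed normal program without "not" defines it in $\mathcal D^*$.

THEOREM 26. — *On consistent finite databases, a query $q$ is computed by a pure program iff there are* DATALOG*-definable relations $E^+,E^-$ and an LFP-definable relation $I\supseteq E^+\cap E^-$ such that*
$$q\text{ is }\mathfrak i\text{ on }I,\qquad\mathfrak t\text{ on }E^+-I,\qquad\mathfrak f\text{ on }E^--I,\qquad\mathfrak u\text{ elsewhere.}$$
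*The program can be chosen categorical on all consistent databases.*

PROOF — Given a pure program, let $E^+$ and $E^-$ consist of the tuples $\bar a$ for which $Cl(S_1)$ contains $ans(\bar a)$ and $\neg ans(\bar a)$, respectively. These relations are DATALOG-definable. The relation $I=q^+\cap q^-$ is LFP-definable by Theorem 21. The inclusions of Lemma 3 give $I\supseteq E^+\cap E^-$ and the stated values.

Conversely, let $P$ and $G$ be given by Lemma 20 for $I$. Write the DATALOG programs for $E^\pm$ as 4QL rules with fresh symbols and output symbols $e^\pm$, treating heads and input atoms as in $\mathcal Q$. Add $\mathcal Q(P)$ and the rules
$$ans(\bar x):\!-\ e^+(\bar x)\vee s_G(\bar x).\qquad\neg ans(\bar x):\!-\ e^-(\bar x)\vee s_G(\bar x).$$

Consider any well-supported model. By Lemmas 2 and 3 and Corollary 17, its values on all symbols other than $ans$ are determined. In particular, $e^\pm$ is $\mathfrak t$ on $E^\pm$ and $\mathfrak u$ elsewhere, while $s_G$ is $\mathfrak i$ on $I$ and $\mathfrak f$ elsewhere.

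On $I$, both $ans(\bar a)$ and $\neg ans(\bar a)$ belong to the model by (M1). Outside $I$ neither body is $\mathfrak i$, so (W2) does not apply. There, by (M1) and (W1), the two literals belong to the model exactly on $E^+$ and $E^-$, respectively. Thus the model is unique and gives $q$. ■

COROLLARY 27. — *On consistent finite databases, every LFP-definable relation is computed by a pure program without conjunction, categorical on these databases, which answers $\mathfrak t$ on the relation and $\mathfrak i$ outside it. In particular, this holds for every* PTIME *query on ordered finite structures.*

PROOF — Take $\mathcal Q(P)$ with the output symbol $o_G$, where $P$ and $G$ come from Lemma 20, and apply Corollary 17. On ordered finite structures LFP captures PTIME [Imm86, Var82]. ■

## 8. Conclusions

We have shown that, with least well-supported models, 4QL expresses exactly the LFP queries on finite databases. In particular:

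- the same queries are obtained if only programs with unique well-supported models are admitted
- two layers above the database are necessary and sufficient
- all recursion can be placed in the first layer, while the second only converts truth values.

The paper [MS10] asks for a top-down evaluation method running in polynomial time. The proof of Theorem 24 turns every 4QL program into a total function-free normal program. Once its variables are guarded by a domain relation, it can be evaluated by SLG resolution, which is goal-directed and has polynomial data complexity [CW96].

We leave two questions open:

- whether the factor 2 in the arity bound of Theorem 24 can be lowered
- how to characterize the queries computed by pure programs on inconsistent databases.
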